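# On the approximability of the t-SNE loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** The t-SNE method defines a visualization as a minimizer of a nonconvex Kullback–Leibler divergence. We ask how well this loss can be minimized in polynomial time, with no assumption on the data. We give a deterministic algorithm whose loss is $O(\mathrm{OPT}+\log \mathrm{Perp}+1)$, where $\mathrm{Perp}$ is the perplexity and $\mathrm{OPT}$ is the optimal loss in any embedding dimension. At fixed perplexity this is a constant factor approximation, up to an additive constant. The same holds for uniform nearest neighbor affinities with any number of neighbors.

We then show that the perplexity term is necessary in general. Assuming the Unique Games Conjecture, in every dimension $m\ge2$ it is NP-hard to achieve any constant multiple of $\mathrm{OPT}$ with additive error $o(\log \mathrm{Perp})$. Both results rest on an equivalence between t-SNE and cutting the data hierarchically at a logarithmic price.

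## 1 Introduction

A neighbor embedding draws $n$ data points in $\mathbb R^m$, usually with $m=2$ or $3$, so that similar points appear close together. The t-SNE method [26] encodes the data as a probability distribution $P$ on pairs of points, and a drawing $Y$ as a second distribution $Q$. It then seeks a drawing that minimizes $\mathcal L(Y)=\mathrm{KL}(P\|Q)$. The effective number of neighbors of a point under $P$ is called the *perplexity*. It is chosen by the user, typically between 5 and 50.

In practice the loss is minimized by gradient descent. The early phase of this descent is known to separate well-clustered data [3, 6, 19]. Another line of work identifies large data limits of the loss [4, 7, 23]. On the negative side, the loss has many critical points [12], its stationary points can misrepresent the input [5], and its optimal value is bounded away from zero on simple data sets [18].

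These works do not say whether an efficient algorithm can compete with the best drawing of an *arbitrary* input. Placing all points at the origin gives loss at most $\log n$, and we know of no better worst-case guarantee in the literature. The analogous question for multidimensional scaling was studied by Demaine et al. [9]. The closest combinatorial problems are Dasgupta's hierarchical clustering [8] with a logarithmic cost function, and minimum logarithmic arrangement. For the latter, Mestre and Pupyrev [21] obtain a factor logarithmic in the treewidth.

### 1.1 Outline and summary of contributions

Write $\mathrm{OPT}_m$ for the infimum of $\mathcal L$ in $\mathbb R^m$. Our first main result, Theorem 3.4, is a deterministic polynomial time algorithm whose output satisfies
$$\mathcal L(Y)\le C(\mathrm{OPT}_m+\Delta+1)$$
for every input and every $m\ge1$, with an absolute constant $C$. Here $\Delta$ measures the spread of the affinities on a logarithmic scale. It is at most $\log\mathrm{Perp}$, and it vanishes for uniform nearest neighbor affinities.

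Our second main result, Theorem 4.4, assumes the Unique Games Conjecture. For every $\Lambda\ge1$ it gives $c>0$ such that achieving
$$\mathcal L(Y)\le \Lambda\,\mathrm{OPT}_m+c\log n$$
is NP-hard for each $m\ge2$. Since $\Delta\le\log\mathrm{Perp}\le\log n$, the dependence on $\Delta$ in the first result cannot be made sublinear, whatever constant multiplies $\mathrm{OPT}_m$.

In Section 2 we relate the loss to a cost on hierarchical partitions. The upper bounds cut the data into pieces and lay these side by side, which is affordable because the attraction grows only logarithmically. Calder, Huang, Murray and Pickarski [7, Theorem 4.1] use this device for the continuum energy. We need a discrete form of it at all scales.

Section 3 contains the algorithm. Its main step competes with the best partition into small parts, losing a constant factor in the cut and a polynomial in the size of the parts. Random walk methods in this regime lose a square root in the cut [2, 24], and spreading metrics lose a logarithmic factor [10]. Neither loss is small enough for our purpose. We instead grow, around each point, a small set that captures a useful piece of every candidate part.

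Section 4 proves the hardness result, and Section 5 lists open problems.

## 2 The t-SNE loss and hierarchical partitions

In this section we show that, for $m\ge2$, the optimal loss agrees with a combinatorial quantity up to $\log\log n+O(1)$.

### 2.1 The optimization problem

An *input* is a stochastic matrix $(p_{j|i})$ on $V=\{1,\dots,n\}$, where $n\ge3$, with rational entries and zero diagonal. For $Y=(y_1,\dots,y_n)$ in $\mathbb R^m$ and $i\ne j$, set
$$p_{ij}=\frac{p_{j|i}+p_{i|j}}{2n},\qquad q_{ij}=\frac{1}{Z(1+|y_i-y_j|^2)},\qquad Z=\sum_{k\ne l}\frac1{1+|y_k-y_l|^2}.$$

Unless stated otherwise, $\mathbb E$ and $\mathbb P$ refer to a random pair $(i,j)$ with $i$ uniform and $j\sim p_{\cdot|i}$. A symmetric function of the pair has the same mean under this law as under $P=(p_{ij})$. The loss therefore splits into a constant, an attraction and a repulsion, as in [23]:
$$\mathcal L(Y)=\mathbb E\log\frac{p_{ij}}{q_{ij}}=\mathbb E\log p_{ij}+\mathbb E\log(1+|y_i-y_j|^2)+\log Z. \tag{2.1}$$

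The perplexity and the *spread* of the input are
$$\mathrm{Perp}=\exp(-\mathbb E\log p_{j|i}),\qquad \Delta=\min_{K\in\{1,\dots,n\}}\mathbb E\,|\log (Kp_{j|i})|.$$
Taking $K=1$ gives $\Delta\le\log\mathrm{Perp}$. If every row is uniform on $K$ neighbors, then $\Delta=0$.

**Definition 2.1.** A *hierarchy* $\mathcal T$ is a family of subsets of $V$, called clusters, that contains $V$ and all singletons, and in which any two clusters are nested or disjoint. Let $n_{ij}$ be the size of the smallest cluster containing $i$ and $j$. We define
$$\mathcal H(\mathcal T)=\mathbb E\log_+(n\,p_{ij}\,n_{ij}),\qquad \mathcal H^*=\min_{\mathcal T}\mathcal H(\mathcal T).$$

**Notation.** We write $\log_+t=\max\{\log t,0\}$. The letter $C$ denotes an absolute constant, and $C_s$ a constant depending only on $s$. Their values may differ between occurrences. For a partition $\Pi$ of $V$, $\mathrm{sep}(\Pi)$ is the probability that $i$ and $j$ lie in different parts.

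### 2.2 From embeddings to hierarchies

We first cut an arbitrary embedding with randomly shifted grids, as in [1].

**Lemma 2.2.** *For every $m\ge1$ we have $\mathcal H^*\le \mathrm{OPT}_m+C$.*

*Proof.* We first reduce to $m=3$. Multiply $Y$ by a $3\times m$ standard Gaussian matrix. Each squared distance $r^2$ becomes $r^2X$ with $X\sim\chi^2_3$. Here $X$ has mean $3$ and $X^{-1}$ has mean $1$. Jensen's inequality, applied in $X$ and in $X^{-1}$ respectively, gives
$$\mathbb E_X\log(1+r^2X)\le\log(1+r^2)+\log3,\qquad \mathbb E_X\frac1{1+r^2X}\le\frac1{1+r^2}.$$
By (2.1), some projection increases the loss by at most $\log 3$.

Now let $Y$ lie in $\mathbb R^3$, and let $L\ge\max\{1,\operatorname{diam}Y\}$ be a power of two. Take nested cubic grids of sides $1,2,4,\dots,L$, shifted by a common uniform vector in $[0,L)^3$. The sets of points in these cubes, together with $V$ and the singletons, form a hierarchy.

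Let $d_{ij}$ be the side of the smallest cube containing $y_i$ and $y_j$, with $d_{ij}=2L$ if there is none. Put $R_{ij}=(1+|y_i-y_j|^2)^{1/2}$. A grid of side $d$ separates the pair with probability at most $\sqrt3R_{ij}/d$. Hence $d_{ij}>t$ with probability at most $4R_{ij}/t$ for every $t\ge1$. It follows that some shift satisfies $\mathbb E\log_+(d_{ij}/R_{ij})\le C$.

Let $Q_i=\sum_{l\neq i}q_{il}$. Every point of the smallest cluster containing $i$ and $j$ lies within $\sqrt3d_{ij}$ of $y_i$, so
$$n_{ij}\le2(n_{ij}-1)\le 8d_{ij}^2\,ZQ_i.$$
Since $Z=1/(R_{ij}^2q_{ij})$, this gives
$$np_{ij}n_{ij}\le 8\Big(\frac{d_{ij}}{R_{ij}}\Big)^2\,(nQ_i)\,\frac{p_{ij}}{q_{ij}}.$$
As $i$ is uniform, $\mathbb E\log_+(nQ_i)\le\mathbb E[nQ_i]=1$. Also
$$\mathbb E\log_+\frac{p_{ij}}{q_{ij}}=\mathcal L(Y)+\mathbb E\log_+\frac{q_{ij}}{p_{ij}}\le\mathcal L(Y)+1.$$
Adding these estimates proves the lemma. ∎

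### 2.3 From hierarchies to embeddings

**Lemma 2.3.** *Given a hierarchy $\mathcal T$ and $K\in\{1,\dots,n\}$, one can compute in polynomial time*

(i) *an embedding in $\mathbb R^2$ with $\mathcal L(Y)\le\mathcal H(\mathcal T)+\log\log n+C$;*

(ii) *an embedding in $\mathbb R$ with $\mathcal L(Y)\le\mathbb E\log(Kp_{j|i})+2\,\mathbb E\log_+(n_{ij}/K)+C$.*

*Proof.* Number the points so that every cluster is an interval. Then $|i-j|\le n_{ij}$.

For (i), let $y_1,\dots,y_n$ be consecutive points of the discrete Hilbert curve. These are distinct lattice points with $|y_i-y_j|^2\le C|i-j|$ [11]. Distinctness gives $Z\le Cn\log n$, and the claim follows from (2.1).

For (ii), let $y_i=i/K$. Then $Z\le\pi nK$, and
$$\log(1+|y_i-y_j|^2)\le\log2+2\log_+(n_{ij}/K).$$
Convexity of $t\log t$ gives $\mathbb E\log(np_{ij})\le\mathbb E\log p_{j|i}$. We conclude by (2.1). ∎

Lemmas 2.2 and 2.3(i) together yield the following comparison.

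**Corollary 2.4.** *For every input and every $m\ge2$,*
$$\mathcal H^*-C\le\mathrm{OPT}_m\le\mathcal H^*+\log\log n+C.$$

## 3 A constant factor approximation

By Lemma 2.3(ii), it remains to find a hierarchy for which $\mathbb E\log_+(n_{ij}/K)$ is small. Because the cost is logarithmic, we can afford to replace clusters of size $Kb$ by clusters of size $Kb^{C}$. We now show how to exploit this slack.

### 3.1 Growing a container

Consider a graph on $V$ with edge set $E$ and rational weights $w_e>0$, and fix a rational $\eta>0$. For $W\subset V$, let $E[W]$ be the set of edges inside $W$, and $\delta W$ the set of edges with exactly one endpoint in $W$. Functions on edges are extended additively to sets of edges. Define
$$\operatorname{per}(W)=w(\delta W)+\eta|W|.$$

**Lemma 3.1 (Containers).** *Given $A\subset V$ and an integer $T\ge1$, one can compute, in time polynomial in $T$ and the input length, a set $B\supset A$ with the following properties.*

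(i) *$\eta|B|\le e^{2T}\operatorname{per}(A)$.*

(ii) *For every $S\subset V$ with $2\operatorname{per}(S)<e^{T/10}\eta|S\cap A|$, there is a set $W$ with $S\cap A\subset W\subset S\cap B$ and*
$$\operatorname{per}(S\setminus W)\le\operatorname{per}(S)-\tfrac12\operatorname{per}(W). \tag{3.1}$$

*Proof.* The proof has four steps.

**1. The growth process.** We define edge loads $z_e(t)\ge0$, starting from $z(0)=0$. Put
$$F_t(W)=\operatorname{per}(W)-z(E[W]),\qquad F^*=\min_{W\supset A}\operatorname{per}(W).$$
The function $F_t$ is submodular, so it has a largest minimizer $B(t)$ among the supersets of $A$. We increase only the loads on $\delta B(t)$. An edge that entered this boundary at time $t_e$ is loaded at the rate
$$r_e(t)=2^{\lfloor t\rfloor-\lfloor t_e\rfloor}w_e.$$

We check that the process is well defined and that the minimum stays equal to $F^*$. Loading $\delta B(t)$ does not change $F_t$ on subsets of $B(t)$. Every other superset of $A$ has value strictly above $F^*$. So $B(t)$ stays fixed until one of these sets reaches the value $F^*$, and at that moment $B(t)$ strictly grows. This happens at most $n$ times. We return $B=B(T)$.

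Summing the rates over unit time intervals shows that every $e\in\delta B(t)$ satisfies
$$\max\{w_e,\,z_e/2\}\le r_e\le z_e+2w_e. \tag{3.2}$$

We also have
$$z(E[W])\le\operatorname{per}(W)\qquad\text{for every }W\subset V. \tag{3.3}$$
Indeed, no edge inside $B(0)$ is ever loaded, so $F_t(B(0))=F^*\le F_t(W\cup B(0))$. Submodularity then gives $F_t(W)\ge F_t(W\cap B(0))\ge0$.

**2. The size of $B$.** Let $\Phi=F^*+z(E)$. Since $\operatorname{per}(B(t))=F^*+z(E[B(t)])$, inequality (3.2) gives
$$\Phi'\le z(\delta B(t))+2\operatorname{per}(B(t))\le2\Phi.$$
Therefore $\eta|B|\le\Phi(T)\le e^{2T}F^*\le e^{2T}\operatorname{per}(A)$, which is (i).

**3. Growth inside $S$.** Let $W_t=S\cap B(t)$, and let $I_t$ be the set of edges between $W_t$ and $S\setminus W_t$. We have the identity
$$\operatorname{per}(S\setminus W_t)=\operatorname{per}(S)-\operatorname{per}(W_t)+2w(I_t).$$
It thus suffices to find $t\le T$ with $4w(I_t)\le\operatorname{per}(W_t)$. Suppose there is none, and set
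$$\Psi=\eta|S\cap A|+z(E[S]).$$

The edges of $E[S]$ being loaded at time $t$ are exactly those in $I_t$. By (3.2), $\Psi'\ge\max\{w(I_t),z(I_t)/2\}$. Edges with no endpoint in $B(t)$ carry no load, so (3.3) gives
$$\Psi=\eta|S\cap A|+z(E[W_t])+z(I_t)\le2\operatorname{per}(W_t)+z(I_t)\le10\Psi'.$$
Hence $\Psi(T)\ge e^{T/10}\eta|S\cap A|$. But (3.3) also gives $\Psi(T)\le2\operatorname{per}(S)$, contradicting the hypothesis on $S$.

**4. Running time.** There are at most $n+T$ phases on which $B(t)$ and the rates are constant. Submodular minimization finds $B(t)$. It also tests whether a proposed phase length keeps the minimum equal to $F^*$.

After clearing the denominators of the input, the rates are integers of polynomial bit length. A phase ends at an integer time, or after a time $(F_t(W)-F^*)/r(E[W]\cap\delta B(t))$ for some $W$. Each phase therefore multiplies the common denominator of the times and loads by an integer of polynomial bit length. All numbers keep polynomial length, and each phase length is found exactly by binary search over such rationals. ∎

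**Remark 3.2.** The point of the lemma is that $B$ is computed without knowing $S$. Step 3 is a region growing argument in the sense of Leighton and Rao [17]. The process itself is a discrete relative of the weak inverse mean curvature flow of Huisken and Ilmanen [14], in which perimeter grows exponentially and the evolving set jumps to minimizing hulls.

### 3.2 Partitioning at one scale

We use the following case of a theorem of Kleinberg and Tardos [16] on uniform metric labeling. Suppose each vertex of a weighted graph has a nonempty list of allowed labels. Then one can find, in deterministic polynomial time, an allowed labeling for which the weight of edges with differently labeled endpoints is at most twice the minimum.

**Proposition 3.3.** *Let $K\in\{1,\dots,n\}$, and let $b\ge2$ be a power of two. One can compute in polynomial time a partition $\Pi$ with parts of size at most $Kb^{300}$ such that*
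$$\mathrm{sep}(\Pi)\le12\,\mathrm{sep}(\Pi^*)+\frac6b+\mathbb P\big(|\log(Kp_{j|i})|>\log b\big) \tag{3.4}$$
*for every partition $\Pi^*$ with parts of size at most $Kb$.*

*Proof.* Put $\phi=\mathrm{sep}(\Pi^*)$. Give the edge $\{i,j\}$ a weight equal to the sum of those of $p_{j|i}$ and $p_{i|j}$ that lie in $[1/(bK),\,b/K]$, and omit edges of weight zero. The discarded affinities account for the last term of (3.4). In this graph $\Pi^*$ cuts weight at most $\phi n$.

Each vertex has weight at most $2b^2$ into its own part of $\Pi^*$. So $\Pi^*$ cuts at least half of the weight at any vertex of weighted degree above $4b^2$. Delete all edges at such vertices. This removes weight at most $4\phi n$.

In the remaining graph, let $A_v$ consist of $v$ and its neighbors. Then $|A_v|\le5b^3K$. Apply Lemma 3.1 to each $A_v$, with $\eta=1/b$ and $T=100\log_2b$. Since $\operatorname{per}(W)\le5b^2|W|$ for all $W$, the resulting sets satisfy
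$$|B_v|\le25\,b^6e^{2T}K\le Kb^{300}.$$
Allow a vertex to take the label $v$ when it lies in $B_v$. Let $\Pi$ be the partition into label classes given by the Kleinberg–Tardos algorithm.

It remains to exhibit a good allowed labeling. Fix a part $S_0$ of $\Pi^*$, and start with $S=S_0$. Suppose some $v\in S$ has $|S\cap A_v|\ge K/b^2$. Then
$$2\operatorname{per}(S)\le10b^3K<e^{T/10}K/b^3\le e^{T/10}\eta|S\cap A_v|.$$
So Lemma 3.1 supplies a nonempty $W\subset S\cap B_v$ satisfying (3.1). Give its vertices the label $v$, remove them from $S$, and repeat.

When no such $v$ remains, the edges inside the final set $S$ have total weight at most $|S|/b$. Label each vertex of this set by itself. Summing (3.1) over the removed sets gives
$$\sum_W\operatorname{per}(W)+2\operatorname{per}(S)\le2\operatorname{per}(S_0).$$
Doing this for every part, we obtain a labeling that cuts weight at most
$$\sum_{S_0\in\Pi^*}\Big(2\operatorname{per}(S_0)+\frac{|S_0|}b\Big)\le4\phi n+\frac{3n}b.$$
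We double this bound, add the deleted weight $4\phi n$, and divide by $n$ to obtain (3.4). ∎

### 3.3 Combining the scales

**Theorem 3.4 (Approximation).** *There is a deterministic polynomial time algorithm that, for every input and every $m\ge1$, returns an embedding $Y$ in $\mathbb R^m$ with*
$$\mathcal L(Y)\le C(\mathrm{OPT}_m+\Delta+1)\le C(\mathrm{OPT}_m+\log\mathrm{Perp}+1).$$

*Proof.* Choose $K$ with $\mathbb E|\log(Kp_{j|i})|\le\Delta+1$. Let $b_k=2^{2^k}$, and let $J$ be the least index with $b_J\ge n$. For $0\le k<J$, let $\Pi_k$ be the partition from Proposition 3.3 with $b=b_k$. Set $\Pi_J=\{V\}$.

The common refinements of $\Pi_k,\dots,\Pi_J$, for $0\le k\le J$, together with the singletons, form a hierarchy. Let $k$ be the largest index at which $\Pi_k$ separates $i$ and $j$, with $k=-1$ if there is none. Then $n_{ij}\le Kb_{k+1}^{300}$. Therefore
$$\mathbb E\log_+\frac{n_{ij}}K\le C+C\sum_{k<J}2^k\,\mathrm{sep}(\Pi_k).$$

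Let $n_{ij}^*$ refer to a hierarchy attaining $\mathcal H^*$. Its maximal clusters of size at most $Kb_k$ form a partition with separation probability $\mathbb P(n^*_{ij}>Kb_k)$. We use this partition in (3.4). Since $\sum_k2^k\mathbf 1\{x>b_k\}\le3\log_+x$ and $\sum_k2^k/b_k<\infty$, we obtain
$$\mathbb E\log_+\frac{n_{ij}}K\le C\Big(\mathbb E\log_+\frac{n^*_{ij}}K+\Delta+1\Big).$$

Finally, $np_{ij}\ge p_{j|i}/2$, so
$$\log_+\frac{n_{ij}^*}K\le\log_+(np_{ij}n^*_{ij})+|\log(Kp_{j|i})|+\log2.$$
Lemma 2.3(ii) now gives an embedding on a line with loss at most $C(\mathcal H^*+\Delta+1)$. Lemma 2.2 completes the proof. ∎

**Remark 3.5.** We have not optimized the constants, and the algorithm is not meant for practical visualization. Its output lies on a line. In particular, at bounded spread the embedding dimension affects $\mathrm{OPT}_m+1$ only by a constant factor.

## 4 Hardness at large perplexity

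We now show that affinities spread over many scales make the problem harder. Such affinities can force the coarse levels of a hierarchy to be chosen without regard to the fine ones. We isolate this effect in a labeling problem and then reduce that problem to t-SNE. The external results we need are stated in Appendix A.

### 4.1 A labeling problem

Fix an integer $s\ge1$. For $\sigma,\sigma'\in\{0,1\}^s$, let $h(\sigma,\sigma')$ be the largest coordinate at which they differ, with $h(\sigma,\sigma)=0$.

An *instance* consists of a set $U$ of variables and a rational probability distribution on constraints $(u,v,a)\in U^2\times\{0,\dots,s\}$. In addition, some coordinates of some variables are *pinned* to $0$ or $1$. Its value is
$$\mathrm{val}=\min_\xi\ \mathbb E_{(u,v,a)}\big(h(\xi(u),\xi(v))-a\big)_+,$$
where $\xi:U\to\{0,1\}^s$ ranges over the labelings that respect the pins.

We begin with an integrality gap. It uses the square root saving for product measures that underlies Raz's counterexample to strong parallel repetition [25].

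**Lemma 4.1.** *There are an instance with variable set $\Gamma$ and a number $\Omega\ge1$, both depending only on $s$, such that the following hold.*

(i) *$\mathrm{val}\ge s/(8\Omega)$.*

(ii) *Each $g\in\Gamma$ has a rational distribution $\mu_g$ on the labels respecting its pins. Each constraint $(g,g',a)$ has a rational coupling of $\mu_g$ and $\mu_{g'}$. The mean of $(h-a)_+$ under these couplings is at most $2\sqrt s/\Omega$.*

*Proof.* Let $\Gamma=\{0,\dots,s\}^s$. Pin coordinate $\ell$ of $g$ to $0$ if $g_\ell=0$, and to $1$ if $g_\ell=s$. There are two kinds of constraints.

- Every triple $(g,g',a)$ in which $g$ and $g'$ agree in all coordinates above $a$ has weight $s$.
- A further total weight $1$ is placed on triples $(g,g',0)$. Here the pairs $(g_\ell,g'_\ell)$ are independent and uniform among the $2s$ ordered pairs of consecutive integers.

We normalize by the total weight $\Omega$.

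A labeling that pays for a constraint of the first kind has unnormalized cost at least $s$. Otherwise $\xi_\ell(g)$ depends only on $g_\ell,\dots,g_s$, for every $\ell$. Draw a constraint of the second kind and condition on its coordinates above $\ell$. This determines whether $h>\ell$. The $\ell$th bits of the two labels are now functions $\varphi(g_\ell)$ and $\varphi'(g'_\ell)$, both equal to $0$ at $0$ and to $1$ at $s$.

The sequence $\varphi(0),\varphi'(1),\varphi(2),\dots$ runs from $0$ to $1$. So the two bits differ with conditional probability at least $1/(2s)$. The mean of $h$ is therefore at least
$$\sum_{k=1}^s\Big(1-\big(1-\tfrac1{2s}\big)^k\Big)\ge\sum_{k=1}^s\frac k{4s}\ge\frac s8,$$
which proves (i).

For (ii), let $\theta_k=\arctan(k/(s-k))$, with $\theta_s=\pi/2$. Consecutive angles differ by at most $2/s$. Under $\mu_g$, let the bits be independent, with the rational means $\sin^2\theta_{g_\ell}$. Constraints of the first kind have couplings of cost zero. For the second kind, the Hellinger bound on total variation gives
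$$d_{\rm TV}(\mu_g,\mu_{g'})^2\le1-\prod_\ell\cos^2(\theta_{g_\ell}-\theta_{g'_\ell})\le\frac4s.$$
Since $h\le s$, a maximal coupling costs at most $2\sqrt s$. ∎

We turn this gap into hardness by the method of Manokaran, Naor, Raghavendra and Schwartz [20]. Call an instance *regular of size $N$* if:

- its distribution is symmetric in $u$ and $v$, and $u$ is uniform on $U$;
- $|U|\le N$, and every constraint in the support has probability at least $1/N$.

**Lemma 4.2.** *Assume the Unique Games Conjecture. For every $s$ there is $\nu>0$ for which every problem in NP reduces to regular instances of polynomial size, with $\mathrm{val}\le\nu$ in the yes case and $\mathrm{val}\ge\nu\sqrt s/27$ in the no case.*

*Proof.* Choose a small rational $\varepsilon>0$ depending on $s$, and then a small $\zeta>0$ depending on $s$ and $\varepsilon$. Take a unique game as in Appendix A, with alphabet $[R]$ and permutations $\pi_{\alpha\beta}$.

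The variables are the triples $(\beta,g,x)$, where $\beta$ is a right vertex, $g\in\Gamma$ and $x\in(\operatorname{supp}\mu_g)^R$. Each has the pins of $g$. To draw a constraint, choose a uniform left vertex $\alpha$ and two independent uniform neighbors $\beta,\beta'$. Then proceed as follows.

- With probability $1-\varepsilon^3$, take $g=g'$ uniform, $a=0$ and $x\sim\mu_g^R$. Obtain $x'$ by resampling each entry of $x$ independently with probability $\varepsilon^4$.
- With probability $\varepsilon^3$, draw $(g,g',a)$ from Lemma 4.1. Draw the pairs $(x_r,x'_r)$ independently from its coupling.

The constraint joins $(\beta,g,x^\beta)$ and $(\beta',g',x'^{\beta'})$ with parameter $a$, where $x^\beta_{\pi_{\alpha\beta}(r)}=x_r$.

Suppose the game has value at least $1-\zeta$. Label $(\beta,g,x)$ by the entry of $x$ indexed by the label of $\beta$. This costs at most
$$2s\zeta+s\varepsilon^4+2\sqrt s\,\varepsilon^3/\Omega\le\nu:=3\sqrt s\,\varepsilon^3/\Omega.$$

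Suppose instead that the game has value at most $\zeta$. Fix a labeling $\xi$ respecting the pins. We may assume its cost is at most $s\varepsilon^3$. Let $f_{\alpha,g,\sigma}(x)$ be the fraction of neighbors $\beta$ of $\alpha$ with $\xi(\beta,g,x^\beta)=\sigma$, and let $\bar f_{\alpha,g,\sigma}$ be its mean under $\mu_g^R$. Take $d$ and $\tau$ from (A.1), valid for all the spaces $\mu_g$, with $\rho=1-\varepsilon^4$ and $\delta=2^{-s}\varepsilon^3$.

Call $\alpha$ exceptional if some $f_{\alpha,g,\sigma}$ has a coordinate $r$ with degree-$d$ influence at least $\tau$. For each $\beta$, list the coordinates at which one of the functions $x\mapsto\mathbf 1\{\xi(\beta,g,x)=\sigma\}$ has degree-$d$ influence at least $\tau/2$. Each list has at most $C_sd/\tau$ entries. By convexity of influences, $\pi_{\alpha\beta}(r)$ is listed for at least a $\tau/2$ fraction of the neighbors of an exceptional $\alpha$.

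Label each exceptional $\alpha$ by such an $r$, and each $\beta$ at random from its list. Since the game has value at most $\zeta$, the fraction of exceptional vertices is at most $C_sd\zeta/\tau^2$. We choose $\zeta$ to make this at most $\varepsilon$.

For any other $\alpha$ and any $g$, (A.1) shows that a constraint of the first type receives different labels with probability at least
$$\frac{\varepsilon^2}2\sum_\sigma\bar f_{\alpha,g,\sigma}(1-\bar f_{\alpha,g,\sigma})-\varepsilon^3\ge\frac{\varepsilon^2}2\Big(1-\max_\sigma\bar f_{\alpha,g,\sigma}\Big)-\varepsilon^3.$$
Hence, for each $g$, the average over $\alpha$ of $1-\max_\sigma\bar f_{\alpha,g,\sigma}$ is at most $C_s\varepsilon$. For fixed $\alpha$, the maximizing labels form a labeling of $\Gamma$ that respects the pins. By Lemma 4.1(i), constraints of the second type contribute at least
$$\varepsilon^3\Big(\frac s{8\Omega}-C_s\varepsilon\Big)\ge\frac{s\varepsilon^3}{9\Omega}=\frac{\nu\sqrt s}{27}.$$

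It remains to make the instance regular. Its probabilities have a common denominator of polynomial magnitude, so we may list the constraints and their reversals with multiplicity. Replace each variable by one copy for each listed constraint beginning at it. When drawing a constraint, choose independent uniform copies of its endpoints. The result is regular of polynomial size.

This does not change the value. A labeling extends to the copies at the same cost. Conversely, selecting a random copy of each variable does not increase the expected cost. ∎

### 4.2 Reduction to t-SNE

A t-SNE input has no pins, so we enforce them through the sizes of clusters. Each bit of a label will select an endpoint of an edge in an expander.

**Proposition 4.3.** *Fix integers $s\ge1$ and $\kappa\ge2$, and put $\gamma=1/(6s^2+3)$. From a regular instance of sufficiently large size $N$, one can construct in polynomial time an integer $M\ge N^{2\kappa}$ and an input on $n\le M^{s+1}$ points such that, for every $m\ge2$,*
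$$\frac\gamma2\,\mathrm{val}\,\log M-C_s\log N\le\mathrm{OPT}_m\le\gamma\,\mathrm{val}\,\log M+C_s\log N.$$
*The constant $C_s$ does not depend on $\kappa$.*

*Proof.* Since $n$ will be polynomial in $N$, Corollary 2.4 reduces the claim to the same bounds for $\mathcal H^*$.

**1. The construction.** Take the bipartite multigraph of Appendix A with $N^{2\kappa}$ nodes on each side and degree $D\le N^C$. Its edge set $E$ has size $M=DN^{2\kappa}$. Write $e(0)$ and $e(1)$ for the left and right endpoints of an edge $e$. The points are
$$i=(u,\mathbf e,\omega)\in U\times E^s\times\{0,1\}.$$

Given $i$, we draw an integer $a$ and a neighbor $j$ by the rules below. In (a)–(c), $\mathbf e'$ is obtained from $\mathbf e$ by replacing $e_1,\dots,e_a$ with independent uniform edges.

- **(a)** With probability $\gamma$, draw a constraint $(u,v,a)$ conditioned on its first variable being $u$, and set $j=(v,\mathbf e',1-\omega)$.
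- **(b)** With probability $\gamma$, draw such a constraint, but set $j=(u,\mathbf e',1-\omega)$.
- **(c)** With probability $6s^2\gamma$, draw $\ell\in\{1,\dots,s\}$ uniformly and set $a=\ell-1$. If coordinate $\ell$ of $u$ is pinned to $\sigma$, also replace $e_\ell$ with a uniform edge at the node $e_\ell(\sigma)$. Set $j=(u,\mathbf e',1-\omega)$.
- **(d)** With probability $\gamma$, set $a=s$ and let $j\ne i$ be uniform.

The resulting matrix $(p_{j|i})$ is symmetric with zero diagonal, so $np_{ij}=p_{j|i}$. Given $i$, the case, and the constraint or index drawn, $j$ is uniform on a set whose size lies between $M^a$ and $N^CM^a$. It follows that
$$\mathbb E\big[p_{j|i}M^a\big]\le1,\qquad p_{j|i}M^a\ge N^{-C_s}\ \text{ almost surely}. \tag{4.1}$$

**2. The upper bound.** Let $\xi$ be an optimal labeling. For $0\le\ell\le s$, group the points according to the nodes $e_k(\xi_k(u))$ with $k>\ell$. These groups are nested, and those at level $\ell$ have size at most $2ND^sM^\ell$.

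In case (a), the points $i$ and $j$ share a group at level $\max\{a,h(\xi(u),\xi(v))\}$. In the other cases they share a group at level $a$. In case (c) this uses that $\xi$ respects the pins. By the first part of (4.1),
$$\mathcal H^*\le\gamma\,\mathrm{val}\,\log M+\log(2ND^s)+1.$$

**3. Decoding a hierarchy.** Fix any hierarchy $\mathcal T$. For $1\le\ell\le s$, let $\Pi_\ell$ be the partition into maximal clusters of size at most $M^{\ell-1/2}$. Let $\chi$ be the number of indices $\ell>a$ for which $\Pi_\ell$ separates $i$ and $j$. Then $\chi\log M\le2\log_+(n_{ij}M^{-a})$. By the second part of (4.1),
$$\mathbb E\chi\,\log M\le2\mathcal H(\mathcal T)+C_s\log N. \tag{4.2}$$

Fix $\ell$, a part $S\in\Pi_\ell$, and a suffix $\mathbf z=(e_{\ell+1},\dots,e_s)$. Call an edge $e$ *occupied* for $(S,\mathbf z)$ if $S$ has at least $M^{\ell-1}/2$ points with suffix $(e,\mathbf z)$. Call a node *heavy* for $(S,\mathbf z)$ if at least $D/3$ of its edges are occupied.

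For a point $i\in S$ with suffix $(e_\ell,\mathbf z)$, set $\xi_\ell(i)=0$ if $e_\ell(0)$ is heavy, and $\xi_\ell(i)=1$ otherwise. Call $i$ *ambiguous* if both endpoints of $e_\ell$ are heavy.

Few points are ambiguous. Let $k=k(S,\mathbf z)$ be the number of occupied edges. Then
$$k\le2\sqrt M,\qquad\sum_{S,\mathbf z}k(S,\mathbf z)\le 2n/M^{\ell-1}.$$
Each side has at most $3k/D$ heavy nodes. By (A.2), the number of edges with two heavy endpoints is at most
$$9k^2/M+3k/N^2\le21k/N^2.$$
Each triple $(S,e,\mathbf z)$ accounts for at most $2NM^{\ell-1}$ points. So the fraction of ambiguous points is at most $84/N$.

**4. The lower bound.** Let $\chi_{\rm a},\chi_{\rm b},\chi_{\rm c}$ be the conditional means of $\chi$ in cases (a), (b), (c).

Suppose that coordinate $\ell$ of $u$ is pinned to $\sigma$. Consider the neighbors of $i=(u,\mathbf e,\omega)$ drawn in case (c) with index $\ell$. If $\Pi_\ell$ separates at most a third of them from $i$, then $e_\ell(\sigma)$ is heavy, by Markov's inequality. In that case $\xi_\ell(i)=\sigma$ unless $i$ is ambiguous. Applying Markov's inequality again and summing over $\ell$, a uniform point violates some pin with probability at most $3s\chi_{\rm c}+84s/N$.

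Now draw $(\mathbf e,\omega)$ uniformly, and label each variable $u$ by $\xi(u,\mathbf e,\omega)$. For a random constraint $(u,v,a)$, consider
$$i=(u,\mathbf e,\omega),\qquad i'=(v,\mathbf e,\omega),\qquad j=(v,\mathbf e',1-\omega).$$
The triple $(i,j,a)$ has the law of case (a). By symmetry of the instance, $(i',j,a)$ has the law of case (b).

If $\Pi_\ell$ separates neither pair, then $i$ and $i'$ share a part at every level from $\ell$ upward. They also share $\mathbf e$, so their labels agree in all those coordinates. Since $(h-a)_+=\sum_{\ell>a}\mathbf 1\{h\ge\ell\}$, the expected cost of the labeling is at most $\chi_{\rm a}+\chi_{\rm b}$.

Correcting the violated pins costs at most $s$ on each constraint with an affected endpoint. Thus
$$\mathrm{val}\le\chi_{\rm a}+\chi_{\rm b}+6s^2\chi_{\rm c}+\frac{168s^2}N\le\frac{\mathbb E\chi}\gamma+\frac{168s^2}N.$$
We combine this with (4.2), noting that $(\log M)/N\to0$, to obtain the lower bound. ∎

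**Theorem 4.4 (Hardness).** *Assume the Unique Games Conjecture. For every $\Lambda\ge1$ there is $c>0$ such that, for each $m\ge2$, it is NP-hard to distinguish*
$$\mathrm{OPT}_m\le\theta\qquad\text{from}\qquad\mathrm{OPT}_m>\Lambda\theta+c\log n,$$
*given an input and a threshold $\theta>0$.*

*Proof.* Choose $s$ with $\sqrt s/27\ge8\Lambda$, and take $\nu$ from Lemma 4.2. We may assume $N$ is large, since regularity is preserved when $N$ increases. Put $X=\gamma\nu\log M$. Choose $\kappa$ so large that the error $C_s\log N$ in Proposition 4.3 is at most $X/4$.

Then $\mathrm{OPT}_m\le5X/4$ in the yes case, and $\mathrm{OPT}_m\ge(4\Lambda-\frac14)X$ in the no case. Take a rational $\theta\in[5X/4,\,3X/2]$ and $c=\gamma\nu/(s+1)$. Since $n\le M^{s+1}$,
$$\Lambda\theta+c\log n\le\big(\tfrac32\Lambda+1\big)X<\big(4\Lambda-\tfrac14\big)X.\qquad∎$$

**Remark 4.5.** The hard matrices are Gaussian affinity matrices of Euclidean data with a common bandwidth. By case (d), their off-diagonal entries are positive. The symmetric matrix with off-diagonal entries $\log p_{j|i}$ and a large constant diagonal is the Gram matrix of some points $x_i$. For these points, $\exp(-|x_i-x_j|^2/2)$ is proportional to $p_{j|i}$. This is the additive invariance used in [5]. We have not arranged for all rows to have the same entropy.

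## 5 Conclusion and future work

We showed that the t-SNE loss can be minimized in polynomial time to within a constant factor and an additive $O(\log\mathrm{Perp}+1)$. Under the Unique Games Conjecture, the order of this additive term is optimal in every dimension $m\ge2$. The obstruction is the spread of the affinities over many scales. A large number of neighbors does not by itself make the problem harder.

### 5.1 Future work

Three questions remain open.

- **(P1)** Can the additive constant in Theorem 3.4 be removed at fixed perplexity? Hierarchies do not capture the fine geometry of embeddings whose loss is close to zero.
- **(P2)** What is the best approximation factor for $\mathrm{OPT}_m+1$ on unrestricted inputs, as a function of $n$?
- **(P3)** Does gradient descent, from a simple initialization, satisfy a guarantee like Theorem 3.4?

## Appendix A. Unique games, noise stability and expanders

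A *unique game* is a bipartite graph with a permutation $\pi_{\alpha\beta}$ of $[R]$ on each edge. Its value is the largest fraction of edges for which an assignment of labels in $[R]$ gives $\beta$ the image of the label of $\alpha$. The Unique Games Conjecture [15] states that for every $\zeta>0$ there is $R$ such that it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$. The graph may be taken regular on the left [15].

Let $f$ be a function on a finite product probability space. Its noise stability $\mathbb S_\rho(f)$ is the mean of $f(x)f(x')$, where each entry of $x$ is independently resampled with probability $1-\rho$ to give $x'$. The degree-$d$ influence of a coordinate is the total squared norm of the Efron–Stein components of degree at most $d$ that involve it. For $f$ with values in $[0,1]$, these influences sum to at most $d$.

The Majority Is Stablest theorem [22, Theorem 4.4] gives the following. For a finite probability space, $\rho\in(0,1)$ and $\delta>0$, there are $d$ and $\tau>0$ such that every $[0,1]$-valued $f$ on any power of the space, with mean $\bar f$ and all degree-$d$ influences below $\tau$, satisfies $\mathbb S_\rho(f)\le G_\rho(\bar f)+\delta$. Here $G_\rho(\bar f)$ is the probability that two $\rho$-correlated standard Gaussians both lie below their $\bar f$-quantile $t$.

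The classical formula
$$\bar f-G_{\cos\theta}(\bar f)=\frac1{2\pi}\int_0^\theta e^{-t^2/(1+\cos\psi)}\,d\psi$$
defines a concave function of $\theta\in[0,\pi/2]$, equal to $\bar f(1-\bar f)$ at $\pi/2$. Since $\arccos\rho\ge\sqrt{2(1-\rho)}$, every such $f$ satisfies
$$\bar f-\mathbb S_\rho(f)\ge\tfrac12\sqrt{1-\rho}\;\bar f(1-\bar f)-\delta. \tag{A.1}$$

Finally, for every $q$ there is an explicit $8$-regular multigraph on $q^2$ nodes whose nontrivial eigenvalues have modulus at most $5\sqrt2$ [13, Section 8]. Take $q=N^\kappa$, raise the graph to a power $O(\log N)$ independent of $\kappa$, and pass to the bipartite double cover. The result has degree $D\le N^C$. By the expander mixing lemma, the number of edges between a left set $X_0$ and a right set $X_1$ is at most
$$\frac{D|X_0||X_1|}{N^{2\kappa}}+\frac{D}{N^2}\sqrt{|X_0||X_1|}. \tag{A.2}$$
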